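\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Wasserstein bounds for Kolmogorov distances\\ in randomly rotated coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
A bound $\varepsilon$ in the $p$-Wasserstein distance, or in the smooth Wasserstein distance of order $m$, implies in general only a Kolmogorov bound of order $\varepsilon^{p/(p+1)}$, or $\varepsilon^{1/(m+1)}$. We determine how much of this loss remains in a typical system of coordinates. Let $Y$ have a bounded density on $\R^d$, $d\geq2$, let $X$ be arbitrary, and average the Kolmogorov distance between $UX$ and $UY$ over orthogonal matrices $U$. If $d\geq3$ and $p>d/(d-1)$, there is no loss: the average is at most a constant times the $p$-Wasserstein distance. For finite $p$, neither condition can be relaxed. For the smooth Wasserstein distance, the optimal exponent is $d/(d+m)$ if $m<d$, and the supremum of the admissible exponents is $d/(2m)$ if $m\geq d$. For a standard normal target and $d\geq3$, the best constant in the $2$-Wasserstein bound is of order $d^{-1/2}\log d$. We give applications to randomly rotated exchangeable pairs and martingales, and to generic functionals of processes.
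\end{abstract}

\noindent{\bf Keywords:} Kolmogorov distance; Wasserstein distance; integral probability metric; random rotation; Radon transform; Stein's method

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E15; 60F05; Secondary 42B25; 44A12

\section{Introduction}

Quantitative limit theorems, and especially those proved by Stein's method \cite{chen,stein}, are most easily obtained for smooth test functions. What one usually wants, however, is to compare probabilities. For random vectors $X$ and $Y$ in $\R^d$, this is done by the Kolmogorov distance
\[
\dK(X,Y)=\sup_{z\in\R^d}|\PP(X\leq z)-\PP(Y\leq z)|.
\]
The distances that are easier to estimate include
\[
W_p(X,Y)=\inf\big(\E|X-Y|^p\big)^{1/p},\qquad d_m(X,Y)=\sup_{h\in\mathcal{H}_m}|\E[h(X)]-\E[h(Y)]|.
\]
Here $|\cdot|$ is the Euclidean norm and the infimum is over couplings. The class $\mathcal{H}_m$, $m\geq1$, consists of the functions whose partial derivatives of orders $0,\ldots,m-1$ are bounded by $1$, those of order $m-1$ being $1$-Lipschitz. Dropping the bound on $h$ itself gives a larger distance $d_{[m]}$, which we use only for vectors with finite means. In particular, $d_{[1]}=W_1$ is the Wasserstein distance $\dW$.

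If $Y$ is real-valued with density at most $A$, then $\dK(X,Y)\leq\sqrt{2A\,\dW(X,Y)}$; see \cite{ross}. Gaunt and Li \cite{gl} extended this to
\begin{equation}\label{old}
\dK(X,Y)\leq C\big(d_m(X,Y)\big)^{\frac{1}{m+1}}.
\end{equation}
They also treated singular densities and random vectors. For the standard normal law on $\R^d$, $d\geq2$, they obtained (\ref{old}) with a constant of order $(\log d)^{m/(2m+2)}$. A bound with exponent $2/3$ for $W_2$ is given in \cite{zhai}. These inequalities ask nothing of $X$, but their price is high: an $n^{-1/2}$ rate in $d_3$ becomes an $n^{-1/8}$ rate in $\dK$.

Some loss is unavoidable. Let $Y$ be uniform on $[0,1]^d$, and form $X$ by replacing the first coordinate by $0$ whenever it is less than $r$. Then
\begin{equation}\label{slab}
\dK(X,Y)\geq r,\qquad W_p(X,Y)\leq r^{1+1/p}.
\end{equation}
In this example the error lies along a coordinate hyperplane. It is natural to ask whether a single $X$ can be this bad in most directions at once.

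In this paper we answer that question. Let $U$ be a Haar distributed $d\times d$ orthogonal matrix, and let $\E_U$ denote expectation over $U$. We stress that $\dK(UX,UY)$ is computed with $U$ held fixed, so the worst point $z$ may depend on $U$. For every $Y$ with bounded density and every $X$, we prove that
\begin{align}
\E_U[\dK(UX,UY)]&\leq C\,W_2(X,Y), && d\geq3,\label{i1}\\
\E_U[\dK(UX,UY)]&\leq C\big(d_m(X,Y)\big)^{\frac{d}{d+m}}, && d>m.\label{i2}
\end{align}
For a standard normal vector $Z$ we prove, with an absolute constant, that
\begin{equation}\label{i3}
\E_U[\dK(UX,Z)]\leq C\,\frac{\log d}{\sqrt d}\,W_2(X,Z),\qquad d\geq3.
\end{equation}
Thus a $W_2$ bound is a Kolmogorov bound of the same order in most coordinate systems, and for each smooth metric the exponent tends to $1$ as the dimension grows. All three bounds are sharp: (\ref{i1}) fails in the plane, and neither the exponent in (\ref{i2}) nor the order of the factor in (\ref{i3}) can be improved. The exponent $d/(d+1)$ is stated for $\dW$ and bounded densities in the introduction of \cite{pp}, without any rotation. By (\ref{slab}), that statement cannot hold for $d\geq2$; inequality (\ref{i2}) shows that the exponent is correct after averaging.

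The closest earlier work that we know of is in harmonic analysis. For an infinitesimal displacement of $Y$ and for half-spaces, (\ref{i1}) reduces to an estimate for the maximal Radon transform, and the thresholds $d\geq3$ and $p>d/(d-1)$ are those of Oberlin and Stein \cite{os}. That typical projections of a measure of large dimension are regular goes back to Kaufman \cite{kaufman} and Peres and Schlag \cite{ps}. Our problem differs in that $X$ may be discrete, the displacements are not infinitesimal, and all $d$ coordinates are tested jointly.

In probability, it is known that typical weighted sums are close to normal under independence, correlation or convexity assumptions; see \cite{bcg,hu,ks,sudakov}. There the projection itself produces the approximation, and the error is measured by the dimension. Here the target is general, and the error is measured by the distance from $X$ to $Y$. Comparisons of Wasserstein and Zolotarev distances with their one-dimensional versions are given in \cite{bg1,bg2,nws,zighem}.

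Section \ref{sec2} contains the general bounds, which also allow singular targets, and the statement of their optimality. Section \ref{sec3} gives examples. In Section \ref{sec4} we establish the two main tools: a smoothing inequality for randomly rotated rectangles, and a version of Nazarov's inequality in which the width of the boundary layer depends on the normal vector. The results of Section \ref{sec2} are proved in Section \ref{sec5}.

\section{General bounds}\label{sec2}

Throughout, $d\geq2$, the laws of $X$ and $Y$ are $\mu$ and $\nu$, the rows of $U$ are $u_1,\ldots,u_d$, and $p'=p/(p-1)$. A rectangle is a product of $d$ intervals, which may be unbounded. For a finite signed measure $b$ on $\R^d$ and $q\geq1$, put
\[
K_U(b)=\sup_{R\text{ rectangle}}\big|b(\{x:Ux\in R\})\big|,\qquad \K_q(b)=\big(\E_U[K_U(b)^q]\big)^{1/q}.
\]
The supremum may be restricted to a countable family, so $K_U(b)$ is measurable. We write $\K_q(X,Y)=\K_q(\mu-\nu)$. Note that $K_U(\mu-\nu)$ dominates both $\dK(UX,UY)$ and $\dK(u_1\cdot X,u_1\cdot Y)$.

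Our only assumption on the target is that, for some $A>0$ and $0<s\leq d$,
\begin{equation}\label{frost}
\PP(|Y-y|\leq r)\leq Ar^s,\qquad y\in\R^d,\ r>0.
\end{equation}
This holds with $s=d$ if $Y$ has a bounded density. It holds with $s=d-a$ if the density is bounded apart from finitely many singularities of order $|y-y_i|^{-a}$, $0<a<d$. It holds with $s=k$ if some $k$ coordinates of $Y$ have a bounded joint density.

\subsection{Wasserstein distances}

\begin{theorem}\label{thmW}
Suppose that $Y$ satisfies (\ref{frost}) with $s>2$. Let $\frac{s}{s-1}<p<\infty$ and $1\leq q<s$. Then, for any random vector $X$,
\[
\K_q(X,Y)\leq CA^{1/s}\,W_p(X,Y),
\]
where $C$ depends only on $d$, $s$, $p$ and $q$.
\end{theorem}

For a single projection, the dependence on the dimension is easily made explicit.

\begin{corollary}\label{corproj}
Let $d\geq3$, and suppose that every orthogonal projection of $Y$ onto a three-dimensional subspace has density at most $A$. Then, for any $X$ and with an absolute constant $C$,
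\[
\E_U[\dK(u_1\cdot X,u_1\cdot Y)]\leq CA^{1/3}\,\frac{W_2(X,Y)}{\sqrt d}.
\]
\end{corollary}

Every isotropic log-concave $Y$ satisfies this assumption with an absolute constant $A$; see \cite{lv}.

\subsection{Smooth Wasserstein distances}

Sometimes only univariate estimates are available. To cover this case, define
\[
d_{[m]}^*(X,Y)=\sup_{|\theta|=1}d_{[m]}(\theta\cdot X,\theta\cdot Y).
\]

\begin{theorem}\label{thmS}
Suppose that $Y$ satisfies (\ref{frost}). Let $X$ be any random vector and let $m\geq1$.

\vspace{2mm}

\noindent(i): If $m<s$ and $1\leq q<1+\frac{s}{m}$, then, with $C$ depending only on $d$, $s$, $m$ and $q$,
\[
\K_q(X,Y)\leq C\Big[A^{\frac{m}{s+m}}\big(d_m(X,Y)\big)^{\frac{s}{s+m}}+d_m(X,Y)\Big].
\]

\noindent(ii): If $m\geq s$ and $0<\gamma<\frac{s}{2m}$, then $\K_2(X,Y)\leq C(d_m(X,Y))^\gamma$.

\vspace{2mm}

\noindent(iii): If $X$ and $Y$ have finite means and $0<\gamma<\frac{s}{s+2m}$, then $\K_2(X,Y)\leq C(d^*_{[m]}(X,Y))^\gamma$.

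\vspace{2mm}

\noindent In (ii) and (iii), $C$ depends only on $d$, $s$, $m$, $\gamma$ and $A$.
\end{theorem}

\begin{remark}
(1): The univariate exponents of \cite{gl} are $\frac{1}{m+1}$ for a bounded density and $\frac{1-a}{m+1-a}$ for a singularity $|y|^{-a}$. Both equal $\frac{s}{s+m}$ with $s\leq1$. Part (i) shows that, in typical coordinates, the same formula holds with the full dimension $s$ of the target once $s>m$.

\vspace{2mm}

\noindent(2): By Markov's inequality, $\dK(UX,UY)\leq\lambda\K_q(X,Y)$ outside a set of matrices of Haar measure at most $\lambda^{-q}$. This set depends on $X$. In view of (\ref{slab}), no such improvement is possible for a prescribed $U$.
\end{remark}

\subsection{The multivariate normal case}

For the normal law we can determine the dependence on the dimension for all $d$ coordinates jointly.

\begin{theorem}\label{thmN}
Let $Z\sim\mathrm{MVN}_d(0,I_d)$ and let $X$ be any random vector in $\R^d$.

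\vspace{2mm}

\noindent(i): If $d\geq3$ and $\frac{d}{d-1}<p<\infty$, then, with $C_p$ depending only on $p$,
\[
\K_1(X,Z)\leq C_p\,\frac{\log d}{\sqrt d}\,W_p(X,Z).
\]
For each $p$, the order $d^{-1/2}\log d$ is optimal, even for $\E_U[\dK(UX,Z)]$.

\vspace{2mm}

\noindent(ii): If $\dW(X,Z)\leq\varepsilon\sqrt d$, where $\exp(-d^{1/4})\leq\varepsilon\leq\frac12$, then, with an absolute constant $C$,
\[
\K_1(X,Z)\leq C\varepsilon\log^2(d/\varepsilon).
\]
\end{theorem}

In particular, $W_2(X,Z)$ need not be small. Normal approximation over all rectangles holds in most orthonormal bases as soon as $W_2(X,Z)=o(\sqrt d/\log d)$.

\subsection{Optimality}

The exponents above cannot be improved for any fixed regular target, even if only one projection is tested.

\begin{theorem}\label{thmO}
Let $Y$ have a finite mean and a bounded density which is bounded away from zero on some ball. Write $\underline{\K}(X)=\E_U[\dK(u_1\cdot X,u_1\cdot Y)]$. In each part below, suppose that the inequality holds for all $X$ with finite mean, with $C$ independent of $X$.

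\vspace{2mm}

\noindent(i): If $\underline{\K}(X)\leq CW_p(X,Y)$, where $1\leq p<\infty$, then $d\geq3$ and $p>\frac{d}{d-1}$.

\vspace{2mm}

\noindent(ii): If $\underline{\K}(X)\leq C(d_{[m]}(X,Y))^\gamma$, then $\gamma\leq\min(\frac{d}{d+m},\frac{d}{2m})$.

\vspace{2mm}

\noindent(iii): If $\underline{\K}(X)\leq C(d^*_{[m]}(X,Y))^\gamma$, then $\gamma\leq\frac{d}{d+2m}$.
\end{theorem}

Since $d_m\leq d_{[m]}$, part (ii) also applies to $d_m$. We do not know whether the endpoint exponents in parts (ii) and (iii) of Theorem \ref{thmS} are attained.

\section{Examples}\label{sec3}

The bounds of Section \ref{sec2} can be applied to an existing estimate without reopening its proof. We illustrate this in three settings.

\subsection{Multivariate normal approximation}

\begin{example}
Let $(X,X')$ be an exchangeable pair in $\R^d$, where $X$ has mean zero and positive definite covariance matrix $\Sigma$. Put $\Delta=X'-X$, and suppose that $\E[\Delta\,|\,X]=-\Lambda X+R$ with $\Lambda$ invertible. With $\lambda_i=\sum_l|(\Lambda^{-1})_{li}|$, set
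\[
\mathcal{E}=\sum_{i,j}\lambda_i\sqrt{\mathrm{Var}(\E[\Delta_i\Delta_j\,|\,X])}+\sum_{i,j,k}\lambda_i\E|\Delta_i\Delta_j\Delta_k|+\sum_i\lambda_i\sqrt{\mathrm{Var}(R_i)}.
\]
Let $Y\sim\mathrm{MVN}_d(0,\Sigma)$. The bound of Reinert and R\"ollin \cite{rr}, in the form given in \cite[Section 3.2]{gl}, states that $d_2(X,Y)\leq C\mathcal{E}$, with $C$ depending on $d$ and $\Sigma$. For $d\geq3$, Theorem \ref{thmS} gives
\[
\K_2(X,Y)\leq C\mathcal{E}^{\frac{d}{d+2}}.
\]
When the error terms are of order $n^{-1/2}$, the rates obtained in \cite{gl} and \cite{rr}, which hold in all coordinate systems, are $n^{-1/6}$ and $n^{-1/4}$. In typical coordinates we obtain $n^{-d/(2d+4)}$, which is faster than both for every $d\geq3$.
\end{example}

\begin{example}
Let $X$ be centered with Stein kernel $\tau$, so that $\E[X\cdot\nabla h(X)]=\E\langle\tau(X),\mathrm{Hess}\,h(X)\rangle_{\mathrm{HS}}$ for smooth test functions $h$. Then $W_2(X,Z)^2\leq\E\|\tau(X)-I_d\|_{\mathrm{HS}}^2$ by \cite{lnp}. For any $X$, Talagrand's inequality \cite{tal} gives $W_2(X,Z)^2\leq2H(X|Z)$, where $H$ is the relative entropy. Hence, for $d\geq3$ and with an absolute constant,
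\[
\K_1(X,Z)\leq C\log d\,\sqrt{\frac{\E\|\tau(X)-I_d\|_{\mathrm{HS}}^2}{d}},\qquad \K_1(X,Z)\leq C\log d\,\sqrt{\frac{H(X|Z)}{d}}.
\]
The second bound is a Pinsker-type inequality involving only the entropy per coordinate. The choice $X=Z+e_1$ shows that it has no analogue in fixed coordinates.
\end{example}

\subsection{The martingale central limit theorem}

\begin{example}
Let $\xi_1,\ldots,\xi_n$, $n\geq2$, be martingale differences in $\R^d$ with conditional covariance matrices equal to $I_d$ and $\E|\xi_k|^3\leq\beta$. Put $S_k=n^{-1/2}\sum_{i\leq k}\xi_i$. Bolthausen \cite{bolt} showed that, in one dimension, the best Kolmogorov rate under these assumptions is $n^{-1/4}$. Appending independent normal coordinates shows that no better rate holds for $\dK(S_n,Z)$ in any dimension. Nevertheless, for $d\geq2$,
\begin{equation}\label{mart}
\K_2(S_n,Z)\leq C_d\bigg(\frac{\beta\log n}{\sqrt n}\bigg)^{\frac{d}{d+1}}.
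\end{equation}

To see this, we use the standard Lindeberg argument (compare \cite{rollin}). For $1$-Lipschitz $h$, let $h_t(x)=\E[h(x+\sqrt tZ)]$. Then $|h_t-h|\leq\sqrt{td}$, and the third derivatives of $h_t$ are $O(1/t)$. By Taylor's formula,
\[
\big|\E[h_{(n-k+1)/n}(S_k)]-\E[h_{(n-k+2)/n}(S_{k-1})]\big|\leq\frac{C_d\,\beta}{\sqrt n\,(n-k+1)}.
\]
Summing over $k$ gives $\dW(S_n,Z)\leq C_d\beta n^{-1/2}\log n$. Theorem \ref{thmS} with $m=1$ now yields (\ref{mart}).
\end{example}

\subsection{Functionals of processes}

For infinite-dimensional targets, a generic linear perturbation of a functional removes almost all of the loss, simultaneously for all $n$.

\begin{example}
Let $\mathbf{X}_n$ and $\mathbf{Y}$ be random elements of a separable Banach space. Suppose that there are bounded linear functionals $\ell_1,\ell_2,\ldots$ such that $(\ell_1(\mathbf{Y}),\ldots,\ell_k(\mathbf{Y}))$ has a bounded density for every $k$. This is the case for Brownian motion. Suppose also that, for some $a>0$,
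\[
|\E[h(\mathbf{X}_n)]-\E[h(\mathbf{Y})]|\leq Cn^{-a}
\]
whenever $h$ and its first $m$ Fr\'echet derivatives are bounded by $1$. Let $g$ be a functional whose first $m$ derivatives are bounded, and let $\eta>0$. Then there is a $k$ such that, for Lebesgue almost every $c\in\R^k$, the functional $g_c=g+\sum_{i\leq k}c_i\ell_i$ satisfies
\[
\dK\big(g_c(\mathbf{X}_n),g_c(\mathbf{Y})\big)=O(n^{-a+\eta}).
\]
Inequality (\ref{old}) would give at best $n^{-a/(m+1)}$.

Indeed, let $G=(g,\ell_1,\ldots,\ell_k)$ with $k>m$. Then $G(\mathbf{Y})$ satisfies (\ref{frost}) in $\R^{k+1}$ with $s=k$. By mollification and the chain rule, $d_m(G(\mathbf{X}_n),G(\mathbf{Y}))=O(n^{-a})$. Apply Theorem \ref{thmS}(i) with $q=k/m$, followed by Markov's inequality and the Borel--Cantelli lemma. For almost every unit vector $\theta$, this gives
\[
\dK\big(\theta\cdot G(\mathbf{X}_n),\theta\cdot G(\mathbf{Y})\big)=O\big(n^{-\frac{ak}{k+m}+\frac{2m}{k}}\big).
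\]
It remains to take $k$ large and to use the scale invariance of $\dK$.
\end{example}

\section{Smoothing estimates for randomly rotated rectangles}\label{sec4}

From now on, $C$ and $c$ denote positive constants that may change from line to line. We use two standard facts about a uniformly distributed unit vector $u$ and a fixed unit vector $x$:
\begin{equation}\label{sphere}
\PP(|u\cdot x|\leq t)\leq C_dt,\qquad \PP(|u\cdot x|>t)\leq2e^{-dt^2/2}.
\end{equation}

\subsection{General measures}

We identify integrable functions with signed measures, write $\|b\|$ for the total variation norm, and put $\chi_r(x)=r^{-d}\chi(x/r)$. The functional $\K_q$ is a seminorm, and $\K_q(b)\leq\|b\|$. An \emph{$r$-cube} is a set $r(k+[0,1)^d)$ with $k\in\mathbb{Z}^d$. With $Q$ ranging over the $r$-cubes, define $\|b\|_{r,p}=(\sum_Q|b|(Q)^p)^{1/p}$, and note that
\begin{equation}\label{interp}
\|b\|_{r,p}\leq\|b\|^{1/p}\Big(\sup_Q|b|(Q)\Big)^{1/p'}.
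\end{equation}

In fixed coordinates, the smoothing errors made in different cubes can add up. The next lemma shows that, after a random rotation, they combine almost as if they were orthogonal.

\begin{lemma}\label{key}
Let $q\geq2$ and $1<p<q'$. Let $\kappa$ be a finite signed measure, supported in $\{|x|\leq r\}$, that annihilates all polynomials of degree at most $d$. Then, for every finite signed measure $b$,
\[
\K_q(b*\kappa)\leq C\|\kappa\|\,\|b\|_{r,p},
\]
where $C$ depends only on $d$, $p$ and $q$.
\end{lemma}

\begin{proof}
By scaling, take $r=1$ and $\|\kappa\|=1$. Put $L=1+\sqrt d$. An \emph{atom at} $k\in\mathbb{Z}^d$ is a signed measure $a_k$ with $\|a_k\|\leq1$ that is supported in $\{|x-k|\leq L\}$ and annihilates the polynomials of degree at most $d$. We first show that, if $a$ is a sum of at most $N$ atoms at distinct points, $N\geq2$, then
\begin{equation}\label{atoms}
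\K_2(a)^2\leq CN\log^{2d}N.
\end{equation}
Set $D=N^3$ and $\rho=1/N$.

\vspace{2mm}

\noindent\emph{Step 1: atoms that are close together.} Suppose that $a$ consists of $n\leq N$ atoms whose centres lie in a cube of side $D$. We claim that
\begin{equation}\label{cluster}
\K_2(a)^2\leq Cn\log^{2d}N.
\end{equation}
Let $\eta$ be a smooth radial probability density supported in the unit ball. Convolution with $\eta_\rho$ changes an indicator function only within distance $\rho$ of the boundary of the set. Hence
\[
K_U(a-a*\eta_\rho)\leq2\sum_{j=1}^d\sup_t|a|(\{x:|u_j\cdot x-t|\leq\rho\}).
\]
The square of the $j$-th supremum is at most $(|a|\otimes|a|)(\{|u_j\cdot(x-y)|\leq2\rho\})$. The pairs with $|x-y|\leq1$ have total mass at most $Cn$, and we apply (\ref{sphere}) to the others. This gives
\[
\K_2(a-a*\eta_\rho)^2\leq C(n+\rho n^2)\leq Cn.
\]

The support of $a*\eta_\rho$ has diameter at most $CD$, so for this measure we need only consider rectangles with sides at most $CD$. Their Fourier transforms are bounded by $Cw(\xi)$, where $w(\xi)=\prod_j(D^{-1}+|\xi_j|)^{-1}$. By Parseval's identity and the Cauchy--Schwarz inequality,
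\begin{equation}\label{cs}
K_U(a*\eta_\rho)^2\leq C\int\frac{w(\xi)}{1+\rho|\xi|}\,d\xi\int|\hat a(\xi)|^2\frac{w(U\xi)}{1+\rho|\xi|}\,d\xi.
\end{equation}
Since $1+\rho|\xi|\geq\prod_j(1+\rho|\xi_j|)^{1/d}$, the first integral is at most $C\log^dN$. For the second, we use the average decay estimate (compare \cite{bct})
\begin{equation}\label{avg}
\E_U[w(U\xi)]\leq C|\xi|^{-d}\log^{d-1}(2+D|\xi|).
\end{equation}
To verify it, consider the part of the sphere of radius $T=|\xi|$ on which a given coordinate has the largest modulus. There, the corresponding factor of $w$ is at most $C/T$. Also, normalised surface measure is at most $CT^{1-d}$ times Lebesgue measure in the other coordinates. Integrating these over $[-T,T]$ gives (\ref{avg}).

Next, for every $T>0$,
\begin{equation}\label{energy}
T^{-d}\int_{|\xi|\leq T}|\hat a(\xi)|^2\,d\xi\leq C\iint e^{-T^2|x-y|^2}\,a(dx)\,a(dy)\leq Cn\min(1,T).
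\end{equation}
The first inequality follows by inserting the weight $e^{-|\xi|^2/(4T^2)}$. The second is clear for $T\geq1$. For $T<1$, Taylor's formula and the vanishing moments give
\[
\bigg|\int e^{-T^2|x-y|^2}\,a_k(dx)\bigg|\leq CT^{d+1}e^{-T^2|k-y|^2/4}.
\]
The sum of the right-hand side over $k\in\mathbb{Z}^d$ is at most $CT$, and we integrate in $y$ against $|a|$.

By (\ref{avg}) and (\ref{energy}), the mean of the second integral in (\ref{cs}) is at most
\[
Cn\sum_{T\in2^{\mathbb{Z}}}\frac{\min(1,T)\log^{d-1}(2+DT)}{1+\rho T}\leq Cn\log^dN.
\]
This proves (\ref{cluster}).

\vspace{2mm}

\noindent\emph{Step 2: atoms in arbitrary position.} Partition $\mathbb{Z}^d$ into cubical blocks $B$ of side $D$, and let $a_B$ be the sum of the atoms centred in $B$. Call $U$ good if $|u_j\cdot(k-k')|>2L$ for all $j$ and all centres $k,k'$ with $|k-k'|\geq D$. By (\ref{sphere}), $U$ fails to be good with probability at most $CN^2/D$.

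An atom has total mass zero. It therefore contributes to the measure of a rotated rectangle only if its supporting ball meets one of the at most $2d$ bounding hyperplanes. If $U$ is good, the centres of the balls that meet a given bounding hyperplane are less than $D$ apart, and so lie in at most $2^d$ blocks. Thus $K_U(a)\leq2^{d+1}d\max_BK_U(a_B)$ for good $U$, while $K_U(a)\leq N$ always. It follows that
\[
\K_2(a)^2\leq C\sum_B\K_2(a_B)^2+CN^4/D,
\]
and (\ref{cluster}) gives (\ref{atoms}).

\vspace{2mm}

\noindent\emph{Step 3: unequal masses.} Fix $p_1\in(p,q')$. From (\ref{atoms}) and $K_U(a)\leq N$, we obtain
\[
\K_q(a)\leq C(N^{q-1}\log^{2d}N)^{1/q}\leq CN^{1/p_1}.
\]
Suppose that $\|b\|_{1,p}=1$. For $i\geq0$, there are at most $2^{(i+1)p}$ unit cubes $Q$ with $2^{-i-1}<|b|(Q)\leq2^{-i}$. For each of them, $2^i(\one_Qb)*\kappa$ is an atom. Hence
\[
\K_q(b*\kappa)\leq C\sum_{i\geq0}2^{-i}\,2^{(i+1)p/p_1}\leq C.\qedhere
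\]
\end{proof}

We apply this lemma at every scale. Fix a smooth function $\zeta$ supported in $\{|x|\leq\frac12\}$, with integral $1$ and with vanishing moments of orders $1,\ldots,d$. Given $r_0>0$, put
\[
r_j=2^{-j}r_0,\qquad \Phi_j=\zeta_{r_j}*\zeta_{r_j},\qquad \psi_j=\zeta_{r_{j+1}}+\zeta_{r_j}.
\]
In the following smoothing inequality, we are free to remove a piece $b_j$ from the measure at each scale.

\begin{lemma}\label{smooth}
Let $q\geq2$ and $1<p<q'$. Let $f,b_0,\ldots,b_J$ be finite signed measures, and put $f_j=f-\sum_{i\leq j}b_i$. Then, with $C$ depending only on $d$, $p$ and $q$,
\begin{equation}\label{sm}
\K_q(f)\leq\|f*\Phi_0\|+C\sum_{j=0}^J\big(\|b_j\|_{r_j,p}+\|f_j*\psi_j\|_{r_j,p}\big)+C\|f_J\|_{r_J,p}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi_{j+1}-\Phi_j=\psi_j*(\zeta_{r_{j+1}}-\zeta_{r_j})$. By induction on $J$,
\[
f=f*\Phi_0+\sum_{j=0}^Jb_j*(\delta_0-\Phi_j)+\sum_{j=0}^{J-1}(f_j*\psi_j)*(\zeta_{r_{j+1}}-\zeta_{r_j})+f_J*(\delta_0-\Phi_J).
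\]
The measures $\delta_0-\Phi_j$ and $\zeta_{r_{j+1}}-\zeta_{r_j}$ have bounded norms and satisfy the assumptions of Lemma \ref{key} with $r=r_j$.
\end{proof}

\subsection{The multivariate normal distribution}

In this subsection all constants are absolute. The vector $Z$ is standard normal, $U$ is independent of all other random variables and events, and $\PP$ is computed with $U$ fixed. Let $\varphi$ be the standard normal density on $\R$, and put
\[
T=\sqrt{2\log d},\qquad \omega(y)=\varphi(\min(|y|,T)),\qquad \Omega_h(t)=\int_{t-h}^{t+h}\omega(y)\,dy.
\]
Note that $\omega\geq\varphi$ and $\omega\geq\varphi(T)=(2\pi)^{-1/2}d^{-1}$. The first lemma says that a rare event is typically rare within every coordinate slab. Its proof uses duality, in the manner of C\'ordoba's argument for the Kakeya maximal function \cite{cordoba}.

\begin{lemma}\label{maxlem}
There is an absolute constant $d_0$ such that the following holds for $d\geq d_0$ and integers $2\leq n\leq d^{1/4}$. For an event $E$ and $h>0$, let
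\[
M(U)=\max_{1\leq j\leq d}\ \sup_{t\in\R}\frac{\PP(E,\ |u_j\cdot Z-t|\leq h)}{\Omega_h(t)}.
\]
Then $\E_U[M]\leq C\,\PP(E)^{1-1/n}$.
\end{lemma}

\begin{proof}
Choose $j=j(U)$ and a rational $t=t(U)$, measurably, so that the ratio is at least $M/2$. Put $\theta=u_{j(U)}$. The law of $\theta$ is at most $d$ times the uniform law on the sphere. Define $g(z)=\E_U[\one_{|\theta\cdot z-t|\leq h}/\Omega_h(t)]$. By H\"older's inequality,
\[
\E_U[M]\leq2\E[\one_Eg(Z)]\leq2\PP(E)^{1-1/n}\big(\E[g(Z)^n]\big)^{1/n}.
\]
Let $\Sigma$ be the Gram matrix of $n$ independent copies $\theta_1,\ldots,\theta_n$ of $\theta$, and let $\varphi_\Sigma$ be the $\mathrm{MVN}_n(0,\Sigma)$ density. Expanding the power shows that $\E[g(Z)^n]\leq\E[\Gamma]$, where
\[
\Gamma=\sup_{y\in\R^n}\frac{\varphi_\Sigma(y)}{\prod_i\omega(y_i)}\leq d^n(\det\Sigma)^{-1/2}.
\]
Let $G$ be the event that $|\theta_i\cdot\theta_l|\leq1/(nT^2)$ for all $i\neq l$. On $G$, the eigenvalues of $\Sigma$ lie within $T^{-2}\leq\frac12$ of $1$. Therefore
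\[
y\cdot\Sigma^{-1}y\geq(1-T^{-2})|y|^2\geq\sum_i\min(|y_i|,T)^2-n,
\]
and so $\Gamma\leq(2e)^{n/2}$ on $G$.

On $G^c$, we replace the $\theta_i$ by independent uniform vectors, at the cost of a factor $d^n$. For uniform vectors, (\ref{sphere}) bounds the probability of $G^c$ by $n^2\exp(-d/(2n^2T^4))$. By the Gram--Schmidt procedure, $\det\Sigma$ is then a product of independent $\mathrm{Beta}(\frac{d-i}{2},\frac i2)$ variables, $1\leq i<n$. Its reciprocal thus has mean $\prod_{i<n}\frac{d-2}{d-i-2}\leq2^n$. The Cauchy--Schwarz inequality gives
\[
\E[\Gamma\one_{G^c}]\leq d^{2n}\,2^{n/2}\,n\exp\bigg(-\frac{d}{4n^2T^4}\bigg).
\]
Since $n\leq d^{1/4}$, this is at most $1$ for large $d$. Hence $(\E[g(Z)^n])^{1/n}\leq C$.
\end{proof}

A \emph{face} of a rectangle $R=\prod_jI_j$ is a pair $(j,t)$, where $t$ is a finite endpoint of $I_j$. Let $I_j^h$ be the closed $h$-neighbourhood of $I_j$, and let $R^h=\prod_jI_j^h$. For a random variable $S\geq0$, define
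\[
B_U(S)=\sup_R\PP\big(UZ\in R^S,\text{ and }|u_j\cdot Z-t|\leq S\text{ for some face }(j,t)\text{ of }R\big).
\]
For constant $S$, Nazarov's inequality \cite{nazarov} gives $B_U(S)\leq CTS$. We need a substitute in which $S$ may depend on $Z$ in an arbitrary way.

\begin{lemma}\label{naz}
Let $d\geq d_0$ and let $3\leq n\leq d^{1/4}$ be an integer. With $h$ ranging over the numbers $2^{-i}/T$, $i\geq0$,
\[
\E_U[B_U(S)]\leq T\,\E[S]+CnT\sum_hh\,\PP(h/2<S\leq h)^{1-2/n}.
\]
\end{lemma}

\begin{proof}
The event $\{S>1/T\}$ contributes at most $T\,\E[S]$, and $\{S=0\}$ contributes nothing. Fix $h$, let $E=\{h/2<S\leq h\}$, and let $M$ be as in Lemma \ref{maxlem}. For a given rectangle $R$, the contribution of $E$ is at most the sum over faces of
\[
P_{j,t}=\PP(E,\ UZ\in R^h,\ |u_j\cdot Z-t|\leq h)\leq M\Omega_h(t).
\]
If $|t|\geq T+h$, then $\Omega_h(t)\leq h/d$. These faces contribute at most $2hM$ in total.

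Suppose that $|t|<T+h$. Put $\pi_j=\PP(Z_1\notin I_j^h)$ and $\Lambda=\sum_j\pi_j$. The coordinates of $UZ$ are independent, so we also have
\[
P_{j,t}\leq\Omega_h(t)\prod_{i\neq j}(1-\pi_i)\leq\Omega_h(t)e^{1-\Lambda}.
\]
Since $hT\leq1$, we have $\omega(y)\leq C\varphi(t+h)$ for $|y-t|\leq h$. If $t$ is a right endpoint, the Mills ratio bound gives $\varphi(t+h)\leq CT\,\PP(Z_1>t+h)\leq CT\pi_j$. Left endpoints are symmetric, so in both cases $\Omega_h(t)\leq ChT\pi_j$. Taking a weighted geometric mean of the two bounds on $P_{j,t}$, we see that these faces contribute at most
\[
ChT\,M^{1-1/n}\Lambda e^{-\Lambda/n}\leq CnhT\,M^{1-1/n}.
\]
Neither contribution depends on $R$. Finally, $M\leq1$, and Lemma \ref{maxlem} and Jensen's inequality give $\E_U[M^{1-1/n}]\leq C\,\PP(E)^{1-2/n}$.
\end{proof}

\section{Proofs of the results of Section \ref{sec2}}\label{sec5}

We write $f=\mu-\nu$, and $\|V\|_p=(\E|V|^p)^{1/p}$ for a random variable or vector $V$.

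\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{thmW}.} By scaling, take $A=1$. Increasing $q$ and decreasing $p$, we may suppose that $q\geq2$ and $s'<p<q'$. Take any coupling and put $V=X-Y$. We apply Lemma \ref{smooth} with $r_0=1$, sorting the mass by the distance that it travels:
\[
b_0=\E[(\delta_X-\delta_Y)\one_{|V|>1}],\qquad b_j=\E[(\delta_X-\delta_Y)\one_{r_j<|V|\leq2r_j}],\quad j\geq1.
\]
Then $f_j=\E[(\delta_X-\delta_Y)\one_{|V|\leq r_j}]$. Clearly $\|f*\Phi_0\|\leq C\E|V|$ and $\|b_0\|_{1,p}\leq\|b_0\|\leq2\E|V|$.

For an $r_j$-cube $Q$, let $Q^*$ be its closed $2r_j$-neighbourhood. The definition of $b_j$, and the bound $|\nabla\psi_j|\leq Cr_j^{-d-1}$, show that $|b_j|(Q)$ for $j\geq1$, and $|f_j*\psi_j|(Q)$ for $j\geq0$, are at most
\[
Cr_j^{-1}\E[|V|\one_{Y\in Q^*}]\leq Cr_j^{s/p'-1}\big(\E[|V|^p\one_{Y\in Q^*}]\big)^{1/p}.
\]
Here we used H\"older's inequality and (\ref{frost}). The sets $Q^*$ have bounded overlap, so the $j$-th term of the sum in (\ref{sm}) is at most $Cr_j^{s/p'-1}\|V\|_p$. Since $p'<s$, these terms sum to at most $C\|V\|_p$.

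Finally, $|f_J|(Q)\leq2\nu(Q^*)\leq Cr_J^s$ for every $r_J$-cube $Q$. By (\ref{interp}), the last term of (\ref{sm}) tends to zero as $J\to\infty$. Taking the infimum over couplings completes the proof. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Corollary \ref{corproj}.} Let $\Pi$ consist of the first three rows of $U$, and let $\theta$ be an independent uniform unit vector in $\R^3$. Then $\Pi^{\mathsf T}\theta$ has the law of $u_1$. Given $\Pi$, apply Theorem \ref{thmW} in $\R^3$ to $\Pi X$ and $\Pi Y$, with $s=3$ and $p=2$. Then average over $\Pi$, using $\E_U|\Pi v|^2=3|v|^2/d$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{thmS}.} We may suppose that $\mu\neq\nu$. Fix a smooth function $\chi$ with $\one_{[-1,1]^d}\leq\chi\leq\one_{[-2,2]^d}$, and put $C_0=(2\sqrt d)^s$. For every $r$-cube $Q$,
\begin{equation}\label{bump}
\mu(Q)\leq(\mu*\chi_r)(Q),\qquad(\nu*\chi_r)(Q)\leq C_0Ar^s.
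\end{equation}

\noindent(i) and (ii): Let $\varepsilon=d_m(X,Y)$. Replacing $A$ by $\max(A,\varepsilon)$, we may assume that $\varepsilon\leq A$; this accounts for the linear term in (i). Put
\[
r_0=(\varepsilon/A)^{\frac{1}{s+m}}\leq1,\qquad \Delta=\varepsilon r_0^{-m}=Ar_0^s=A^{\frac{m}{s+m}}\varepsilon^{\frac{s}{s+m}}.
\]
Let $g$ be smooth with compact support, and let $r\leq1$. If $|h|\leq1$, then the convolution of $h$ with $g_r(-\,\cdot)$ belongs to $C_gr^{-m}\mathcal{H}_m$. By duality,
\begin{equation}\label{dual}
\|f*g_r\|\leq C_g\,\varepsilon r^{-m}.
\end{equation}

We remove the mass on which $\mu$ is too concentrated by a Calder\'on--Zygmund stopping rule. Call an $r_j$-cube $Q$ \emph{heavy} if $\mu(Q)>2C_0Ar_j^s$, and let $H_j$ be the union of the heavy $r_j$-cubes. By (\ref{bump}), a heavy cube satisfies $\mu(Q)\leq2(f*\chi_{r_j})(Q)$. Hence (\ref{dual}) gives $\mu(H_j)\leq C\varepsilon r_j^{-m}$.

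Let $b_j$ be the restriction of $\mu$ to $H_j\setminus\bigcup_{i<j}H_i$. Then $\sum_{i\leq j}\|b_i\|\leq C\min(1,\varepsilon r_j^{-m})$. Using (\ref{dual}) again, we obtain
\begin{equation}\label{l1}
\|b_j\|+\|f_j*\psi_j\|\leq C\min(1,\varepsilon r_j^{-m}),\qquad\|f*\Phi_0\|+\|b_0\|\leq C\Delta.
\end{equation}
For $j\geq1$, an $r_j$-cube $Q$ charged by $b_j$ lies in an $r_{j-1}$-cube that is not heavy, so $b_j(Q)\leq CAr_j^s$. The measure $f_j+\nu$ is a restriction of $\mu$ that vanishes on $H_j$. Thus $|f_j|(Q)\leq CAr_j^s$ for all $r_j$-cubes, and consequently $|f_j*\psi_j|(Q)\leq CAr_j^s$.

We combine these bounds with (\ref{l1}) by means of (\ref{interp}), and let $J\to\infty$ in (\ref{sm}). For $q\geq2$ and $q<p'<\infty$, the result is
\begin{equation}\label{master}
\K_q(f)\leq C\Delta+C\sum_{j\geq0}\min(1,\varepsilon r_j^{-m})^{1/p}(Ar_j^s)^{1/p'}.
\end{equation}

For (i), we may assume that $q\geq2$, and we choose $q<p'<1+s/m$. The $j$-th term is at most $\Delta2^{j(m/p-s/p')}$, and $m/p<s/p'$. Hence $\K_q(f)\leq C\Delta$.

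For (ii), take $q=2$ and $p'=s/(m\gamma)>2$. Now $m/p>s/p'$, so the terms decay geometrically on both sides of the scale $r=\varepsilon^{1/m}$. Their sum is at most $C\varepsilon^{s/(mp')}=C\varepsilon^\gamma$. Also $\Delta\leq C\varepsilon^\gamma$, because $\varepsilon\leq2$ and $\frac{s}{s+m}>\gamma$.

\vspace{2mm}

\noindent(iii): Let $\varepsilon=d^*_{[m]}(X,Y)$, which we may assume to be at most $1$. Put $\rho=\varepsilon^{2/(s+2m)}$ and $\Delta=\rho^{s/2}=\varepsilon\rho^{-m}$. Testing against trigonometric functions gives $|\hat f(\xi)|\leq\varepsilon\max(|\xi|,|\xi|^m)$. For smooth $g$ with compact support and $r\geq\rho$, the Cauchy--Schwarz inequality and Plancherel's theorem yield
\[
\|f*g_r\|_{r,2}\leq r^{d/2}\|f*g_r\|_{L^2}\leq C_g\,\varepsilon\max(r^{-1},r^{-m})\leq C_g\,\Delta\rho/r.
\]
By (\ref{interp}), (\ref{frost}) and (\ref{bump}), both $\|\nu\|_{\rho,2}$ and $\|\nu*\chi_\rho\|_{\rho,2}$ are at most $C\Delta$. Hence $\|\mu\|_{\rho,2}\leq\|\mu*\chi_\rho\|_{\rho,2}\leq C\Delta$, and so $\|f\|_{\rho,2}\leq C\Delta$.

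For $1<p<2$, H\"older's inequality gives $\|b\|_{r,p}\leq\|b\|^{1-2/p'}\|b\|_{r,2}^{2/p'}$. Applying Lemma \ref{smooth} with $r_0=2^J\rho$ and all $b_j=0$, we obtain
\[
\K_2(f)\leq\|f*\Phi_0\|+C\sum_{i\geq0}(2^{-i}\Delta)^{2/p'}.
\]
The first term is at most $CW_1(X,Y)/r_0$, which tends to zero as $J\to\infty$. Since $\Delta=\varepsilon^{s/(s+2m)}$ and $p'>2$ is arbitrary, the result follows. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{thmN}.} Couple $X$ and $Z$ optimally, independently of $U$. Put $V=X-Z$ and $S=\lambda|V|$, where $\lambda>0$ will be chosen later.

Suppose that exactly one of $UX$ and $UZ$ lies in $R=\prod_jI_j$. Let $\mathcal{J}$ be the non-empty set of $j$ for which exactly one of $u_j\cdot X$ and $u_j\cdot Z$ lies in $I_j$. For $j\in\mathcal{J}$ there is a face $(j,t)$ with $|u_j\cdot Z-t|\leq|u_j\cdot V|$, and for $j\notin\mathcal{J}$ we have $u_j\cdot Z\in I_j$. If $|u_j\cdot V|\leq S$ for all $j\in\mathcal{J}$, then the event in the definition of $B_U(S)$ occurs. Therefore
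\begin{equation}\label{split}
\K_1(X,Z)\leq\E_U[B_U(S)]+2d\,\E_U[\tau(u_1)],
\end{equation}
where
\[
\tau(u)=\sup_t\PP\big(|u\cdot Z-t|\leq|u\cdot V|,\ |u\cdot V|>\lambda|V|\big).
\]

\noindent(i): Fix integers $k>\max(2,p')$ and $n>2p'$, so that $p(1-2/n)>1$. By Theorem \ref{thmW}, we may assume that $d\geq\max(d_0,k,n^4)$. Take $\lambda^2=4kp\,d^{-1}\log d$. By Lemma \ref{naz} and Markov's inequality,
\[
\E_U[B_U(S)]\leq T\|S\|_p+C_pT\sum_hh\min\bigg(1,\frac{2\|S\|_p}{h}\bigg)^{p(1-2/n)}\leq C_pT\|S\|_p\leq C_p\frac{\log d}{\sqrt d}\|V\|_p.
\]

To bound the other term of (\ref{split}), we work in dimension $k$. Let $Z'$ be standard normal in $\R^k$, let $S'\geq0$ be any random variable, and let $\theta$ be an independent uniform unit vector in $\R^k$. We claim that
\begin{equation}\label{lowdim}
\E_\theta\Big[\sup_t\PP(|\theta\cdot Z'-t|\leq S')\Big]\leq C_p\|S'\|_p.
\end{equation}
Consider the $2k$ vectors $X'=Z'\pm2\sqrt k\,S'e_i$. For each $\theta$, one of them satisfies $\theta\cdot X'\geq\theta\cdot Z'+2S'$, and then
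\[
\PP(t-S'\leq\theta\cdot Z'<t)\leq\PP(\theta\cdot Z'\leq t)-\PP(\theta\cdot X'\leq t).
\]
The vector with the opposite sign controls $\PP(t<\theta\cdot Z'\leq t+S')$ in the same way. Applying Theorem \ref{thmW} to each of the $2k$ vectors proves (\ref{lowdim}).

Let $\Pi$ consist of the first $k$ rows of $U$, so that $\Pi^{\mathsf T}\theta$ has the law of $u_1$. Given $\Pi$, apply (\ref{lowdim}) with $Z'=\Pi Z$ and $S'=|V|\one_{|\Pi V|>\lambda|V|}$. Averaging over $\Pi$ and using (\ref{sphere}), we get
\[
\E_U[\tau(u_1)]\leq C_p\big(2ke^{-d\lambda^2/(2k)}\big)^{1/p}\|V\|_p\leq C_pd^{-2}\|V\|_p.
\]
This proves the upper bound.

For optimality, take $X=(1+\eta)Z$, which is rotation invariant and satisfies $W_p(X,Z)\leq C_p\eta\sqrt d$. Let $z$ be given by $\PP(Z_1>z)=1/d$. Evaluating the distribution functions at $(z,\ldots,z)$ gives
\[
\liminf_{\eta\downarrow0}\eta^{-1}\dK(X,Z)\geq dz\varphi(z)(1-1/d)^{d-1}\geq z^2/e\geq c\log d.
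\]

\noindent(ii): Let $n=\lfloor\log(1/\varepsilon)\rfloor\leq d^{1/4}$. If $d<d_0$ or $n<4$, then $\varepsilon$ is bounded below by an absolute constant, and there is nothing to prove. Otherwise, take $\lambda^2=2d^{-1}\log(2d/\varepsilon)$. By (\ref{sphere}), the last term of (\ref{split}) is at most $2\varepsilon$. Considering separately $x\geq e^{-4n}$ and $x<e^{-4n}$ shows that $x^{1-2/n}\leq e^8x+\varepsilon$ for $0\leq x\leq1$. Lemma \ref{naz} therefore gives
\[
\E_U[B_U(S)]\leq Cn\big(T\lambda\,\E|V|+\varepsilon\big)\leq C\varepsilon\log^2(d/\varepsilon),
\]
as required. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem \ref{thmO}.} After a translation and a dilation, we may assume that the density of $Y$ is at least $c_0>0$ on $\{|y|\leq3\}$.

\vspace{2mm}

\noindent(i): Let $v\geq0$ be continuous and supported in this ball, and take $X=Y+\varepsilon v(Y)e_1$. For a unit vector $\theta$ with $\theta_1>0$ and any $t$,
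\[
\dK(\theta\cdot X,\theta\cdot Y)\geq\PP\big(t-\varepsilon\theta_1v(Y)<\theta\cdot Y\leq t\big).
\]
After division by $\varepsilon$, the lower limit of the right-hand side as $\varepsilon\downarrow0$ is at least $c_0\theta_1\int_{\theta\cdot y=t}v$. By Fatou's lemma, the assumed inequality implies that
\begin{equation}\label{radon}
\E_\theta\bigg[(\theta_1)_+\sup_t\int_{\theta\cdot y=t}v\bigg]\leq C\|v(Y)\|_p,
\end{equation}
where $\theta$ is uniform on the sphere.

If $p\leq\frac{d}{d-1}$, take $v(y)=(\max(|y|,r)^{1-d}-1)_+$ with $r$ small. The left-hand side of (\ref{radon}) is at least $c\log(1/r)$, and the right-hand side is at most $C(\log(1/r))^{(d-1)/d}$. This is a contradiction.

If $d=2$, Besicovitch's construction \cite{bes} provides a compact null set $B\subset\{|y|\leq2\}$ that contains a segment of a fixed positive length in every direction. Take $v=(1-\mathrm{dist}(\cdot,B)/r)_+$. As $r\downarrow0$, the left-hand side of (\ref{radon}) stays bounded away from zero, while the right-hand side tends to zero. This is again a contradiction.

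\vspace{2mm}

\noindent(ii) and (iii): We obtain $\mu$ by adding to $\nu$ a function $f$ supported in $\{|x|\leq3\}$, with $\int f=0$ and $|f|\leq c_0$. Let $\eta$ be a smooth radial probability density supported in the unit ball, and let $r$ be small.

First take $f(x)=c\,(\partial_1^m\eta)(x/r)$. Integration by parts gives $d_{[m]}(X,Y)\leq Cr^{d+m}$. The projection of $\partial_1^m\eta$ onto a direction $\theta$ with $\theta_1\neq0$ is non-zero, as its Fourier transform shows. By scaling, $\underline{\K}(X)\geq cr^d$. Thus $\gamma\leq\frac{d}{d+m}$ in (ii).

The remaining assertions follow on letting $r\downarrow0$, once we construct $X$ such that
\begin{equation}\label{goal}
\underline{\K}(X)\geq\frac{cr^{d/2}}{\log(1/r)},\qquad d_{[m]}(X,Y)\leq Cr^m,\qquad d^*_{[m]}(X,Y)\leq Cr^{m+d/2}.
\end{equation}
We do this by placing one oscillating slab in each direction. Let $\Theta$ be a maximal $r$-separated subset of the unit sphere, so that $|\Theta|$ is of order $r^{1-d}$. For $\theta\in\Theta$, let $\sigma_\theta$ be a uniform random sign and let $t_\theta$ be uniform on $[-1,1]$, all independent. Fix a non-zero smooth function $\beta$ supported in $[-1,1]$, and define
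\[
G_\theta(x)=\beta\bigg(\frac{\theta\cdot x-t_\theta}{r}\bigg)\eta\big(x-(\theta\cdot x)\theta\big),\qquad g_\theta=(r\partial_\theta)^{m+d}G_\theta.
\]
With a small constant $c_1$, set
\[
f=a\sum_{\theta\in\Theta}\sigma_\theta g_\theta,\qquad a=\frac{c_1r^{d/2-1}}{\log(1/r)}.
\]

Consider the finitely many sums
\[
\sum_\theta\sigma_\theta g_\theta(x)\qquad\text{and}\qquad\sum_\theta\sigma_\theta\,\theta_{i_1}\cdots\theta_{i_m}(r\partial_\theta)^dG_\theta(x),\quad1\leq i_1,\ldots,i_m\leq d.
\]
For fixed $x$, their terms are independent, centered and bounded, and each is non-zero with probability at most $r$. The variances of the sums are therefore at most $Cr^{2-d}$. The sums are supported in $\{|x|\leq3\}$ and are $Cr^{-d}$-Lipschitz. We apply Bernstein's inequality on an $r^d$-net of this ball. It shows that, with probability tending to one, all the sums are bounded everywhere by $Cr^{1-d/2}\log(1/r)$. On this event, $|f|\leq c_0$ if $c_1$ is small enough, and $m$ integrations by parts give $d_{[m]}(X,Y)\leq Cr^m$.

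Next, fix a unit vector $u$ and a univariate test function $h$ for $d_{[m]}$. Given $\theta$, write $u=\theta\cos\alpha+e\sin\alpha$, where $e$ is a unit vector orthogonal to $\theta$ and $0\leq\alpha\leq\pi$. Then
\[
\int h(u\cdot x)g_\theta(x)\,dx=(-r\cos\alpha)^m\int h^{(m)}(u\cdot x)\,(r\partial_\theta)^dG_\theta(x)\,dx.
\]
The operator $\sin\alpha\,\partial_\theta-\cos\alpha\,\partial_e$ annihilates functions of $u\cdot x$. If $\sin\alpha>0$, we may therefore replace $(r\partial_\theta)^d$ by $(r\cot\alpha\,\partial_e)^d$ in the last integral. The support of $G_\theta$ has volume at most $Cr$, so
\[
\bigg|\int h(u\cdot x)g_\theta(x)\,dx\bigg|\leq Cr^{m+1}\min\big(1,(r/\sin\alpha)^d\big).
\]
At most $C2^{i(d-1)}$ points of $\Theta$ have $\sin\alpha\leq2^ir$. Summing over $\Theta$ gives $d^*_{[m]}(X,Y)\leq Car^{m+1}\leq Cr^{m+d/2}$.

It remains to prove the lower bound in (\ref{goal}). Choose $y_0$ with $\beta^{(m+d-1)}(y_0)\neq0$. The integral of $g_\theta$ over the half-space $\{u\cdot x\leq t_\theta+ry_0\}$ has modulus at least $cr$ when $u=\theta$. This remains true for $|u-\theta|\leq c_2r$ if $c_2$ is small, because the part of the half-space inside $\{|x|\leq3\}$ then changes by a set of volume at most $Cc_2r$. For such $u$, condition on everything except $\sigma_\theta$. With probability at least $\frac12$, the integral of $f$ over this half-space has modulus at least $car$.

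These directions $u$ make up a fixed proportion of the sphere. Hence, with probability bounded away from zero, $\sup_t|\int_{u\cdot x\leq t}f|\geq car$ for a fixed proportion of all directions. For small $r$, this event meets the event on which the sums above are bounded. Any outcome in the intersection satisfies (\ref{goal}). \hfill$\Box$

\begin{thebibliography}{99}
\footnotesize
\setlength{\itemsep}{0pt}

\bibitem{bes} Besicovitch, A. S. On Kakeya's problem and a similar one. \emph{Math. Z.} {\bf 27} (1928), 312--320.

\bibitem{bcg} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. \emph{Concentration and Gaussian Approximation for Randomized Sums.} Springer, 2023.

\bibitem{bg1} Bobkov, S. G. and G\"otze, F. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276, 2024.

\bibitem{bg2} Bobkov, S. G. and G\"otze, F. A quantitative Cram\'er--Wold theorem for Zolotarev distances. arXiv:2506.17745, 2025.

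\bibitem{bolt} Bolthausen, E. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} {\bf 10} (1982), 672--688.

\bibitem{bct} Brandolini, L., Colzani, L. and Travaglini, G. Average decay of Fourier transforms and integer points in polyhedra. \emph{Ark. Mat.} {\bf 35} (1997), 253--275.

\bibitem{chen} Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. \emph{Normal Approximation by Stein's Method.} Springer, 2011.

\bibitem{cordoba} C\'ordoba, A. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.} {\bf 99} (1977), 1--22.

\bibitem{gl} Gaunt, R. E. and Li, S. Bounding Kolmogorov distances through Wasserstein and related integral probability metrics. arXiv:2201.12087, 2022.

\bibitem{hu} Hu, X. The optimal rate in the averaged random-marginal central limit theorem for log-concave measures. arXiv:2608.01081, 2026.

\bibitem{kaufman} Kaufman, R. On Hausdorff dimension of projections. \emph{Mathematika} {\bf 15} (1968), 153--155.

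\bibitem{ks} Klartag, B. and Sodin, S. Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} {\bf 56} (2012), 403--419.

\bibitem{lnp} Ledoux, M., Nourdin, I. and Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} {\bf 25} (2015), 256--306.

\bibitem{lv} Lov\'asz, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} {\bf 30} (2007), 307--358.

\bibitem{nazarov} Nazarov, F. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. {\bf 1807}, Springer (2003), 169--187.

\bibitem{nws} Niles-Weed, J. and Shkrob, J. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

\bibitem{os} Oberlin, D. M. and Stein, E. M. Mapping properties of the Radon transform. \emph{Indiana Univ. Math. J.} {\bf 31} (1982), 641--650.

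\bibitem{pp} Pag\`es, G. and Panloup, F. Kolmogorov--Smirnov distance and discrepancies versus Wasserstein distances. arXiv:2605.03528, version of May 2026.

\bibitem{ps} Peres, Y. and Schlag, W. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Math. J.} {\bf 102} (2000), 193--251.

\bibitem{rr} Reinert, G. and R\"ollin, A. Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. \emph{Ann. Probab.} {\bf 37} (2009), 2150--2173.

\bibitem{rollin} R\"ollin, A. On quantitative bounds in the mean martingale central limit theorem. \emph{Statist. Probab. Lett.} {\bf 138} (2018), 171--176.

\bibitem{ross} Ross, N. Fundamentals of Stein's method. \emph{Probab. Surv.} {\bf 8} (2011), 210--293.

\bibitem{stein} Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol. 2 (1972), 583--602.

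\bibitem{sudakov} Sudakov, V. N. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} {\bf 19} (1978), 1578--1582.

\bibitem{tal} Talagrand, M. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} {\bf 6} (1996), 587--600.

\bibitem{zhai} Zhai, A. A high-dimensional CLT in $\mathcal{W}_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} {\bf 170} (2018), 821--845.

\bibitem{zighem} Zighem, A. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

\end{thebibliography}

\end{document}
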